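# Social Learning with Few Reinstatements on a Recommendation Platform

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform that must persuade consumers to try a new product may find it optimal to suspend the product and later reinstate it (Lyu, 2026). I ask how many reinstatements the platform needs. Quality is binary, signals are non-conclusive with square-integrable log-likelihood ratios, and the ratio $\kappa$ of the prior expected gain from consumption to the prior expected loss is below one. I show that over a long horizon $T$, a cap of $k$ reinstatements costs an iterated logarithm of $T$. The quotient of $k$ on division by $1-\kappa$ determines the number of iterations, and the remainder determines the exact leading constant. The uncapped optimum can be approached within any fixed amount of total surplus using $(1-\kappa)\log^*T+O(1)$ reinstatements, and this many are necessary. The optimal design itself reinstates a low-quality product on the order of $\log T$ times in expectation.

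## 1 Introduction

A product that disappears from a platform's recommendations after poor reviews sometimes comes back. Lyu (2026) shows that this can be optimal even though the platform learns nothing during the product's absence. Consumers follow a recommendation only if it is favorable enough on average, which limits how much doubtful experimentation the platform can run at one time. As its information improves, the platform can lower its standard and resume trials that it had put on hold.

Each such reversal may require a review, a notice to the seller, or the restocking of an item. A platform may therefore wish to promise that no product will be reinstated more than a few times. A planner who could dictate consumption would make this promise at no cost, because she never resumes an experiment that she has stopped. I study what the promise costs a platform that has to persuade.

I use Lyu's model, with binary quality, a horizon $T$ and general non-conclusive signals. I assume in addition that the prior is unfavorable and that log-likelihood ratios have finite second moments. Let $\kappa<1$ be the ratio of the prior expected gain from consumption to the prior expected loss, and write the cap as

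$$k=m(1-\kappa)+h,\qquad m\in\{0,1,2,\dots\},\quad 0\le h<1-\kappa. \tag{1}$$

The main result is that the cap reduces total surplus by an amount asymptotic to an explicit positive multiple of $\log^{(m+1)}T$, the logarithm iterated $m+1$ times. The multiple depends on $k$ only through the remainder $h$. A ban on reinstatements thus raises the leading, logarithmic term of the welfare loss, and a single reinstatement removes this increase. On average, each reinstatement buys $1/(1-\kappa)$ further iterations of the logarithm.

Two forces produce the result. First, a low-quality product must be idle with probability at least $1-\kappa$ in every period, or consumers will not follow the recommendation. Second, a product suspended in period $t$ has generated at most $t$ signals, and this evidence justifies a wait that is at most exponential in $t$. Hence, each time the calendar is exponentiated, a low-quality product must be reinstated with probability about $1-\kappa$. To meet this bound under a hard cap, the platform rotates the suspensions across realizations of its private information. The remainder $h$ is best spent on giving a short early test to the products that initially look best.

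Three further results follow. First, $(1-\kappa)\log^*T+O(1)$ reinstatements are necessary and sufficient to come within any fixed amount of the uncapped optimum, where $\log^*T$ counts the logarithms needed to bring $T$ down to one. Second, belief thresholds, which are optimal without a cap, perform badly with one. Under a fixed cap every incentive-compatible threshold policy has a loss linear in $T$, and Lyu's optimal design reinstates a low-quality product $\Theta(\log T)$ times in expectation. Third, if each reinstatement carries a fixed cost, the loss attributable to incentives grows as an explicit multiple of $\log^*T$.

*Related literature* – The closest study is Lyu (2026), who characterizes the uncapped optimum and identifies its temporary suspensions. He does not count them or measure their value. In the main models of Kremer et al. (2014) and Che & Hörner (2018), news is conclusive, so there is no reason to return to a product after bad news. The recursion behind my leading constant is a version of the one in the partition policy of Kremer et al. (2014), with a long block of noisy trials in the role of their single revealing trial.

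Mansour et al. (2020) obtain logarithmic regret under incentive constraints. Sellke & Slivkins (2023) show that, with independent priors, the cost of incentives can be confined to an initial sampling stage. These papers allow many actions but place no limit on switching.

Limits on switching have been studied without incentives. Cheung et al. (2017) show that a seller with finitely many demand hypotheses and $m$ price changes has regret of order $\log^{(m)}T$. I borrow their idea of time scales that grow as a tower of exponentials. Simchi-Levi & Xu (2023) show that minimax bandit regret depends on the quotient and remainder of a division of the switching budget, in which the divisor is the number of arms less one. In both papers switches are needed to experiment with different actions. Here there is one risky action, and reinstatements are needed only because of persuasion. Accordingly, the divisor is the real number $1-\kappa$, which comes from the obedience constraint of Kamenica & Gentzkow (2011). To my knowledge, the resulting rates, constants and $\log^*$ threshold are new.

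Section 2 sets up the model. Section 3 derives the cost of a cap. Section 4 gives the three further results, and Section 5 concludes. Proofs are in Appendix A.

## 2 The Model

### 2.1 The Setting and the Capped Design Problem

A product has quality $\theta\in\{\theta_L,\theta_H\}$ with $\theta_L<0<\theta_H$, and $\mathbb P(\theta=\theta_H)=p_0\in(0,1)$. In each period $t=1,\dots,T$ a new consumer either consumes the product and receives $\theta$, or abstains and receives zero. The platform privately observes an initial signal $s_0$, and a signal $s_i$ after the $i$-th consumption. Given $\theta$, the signals $s_1,s_2,\dots$ are i.i.d. and independent of $s_0$. Subscripts $L$ and $H$ indicate conditioning on quality.

A *policy* chooses a recommendation $a_t\in\{0,1\}$ as a measurable function of a private random seed and the signals received so far. The platform commits to its policy. A consumer sees only the date and her own recommendation. Let $n_t=a_1+\dots+a_{t-1}$, and put

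$$g=p_0\theta_H,\qquad c=(1-p_0)|\theta_L|,\qquad \kappa=g/c .$$

**Assumption 1.**

(i) $\kappa<1$.

(ii) $\mathbb P(\mathbb E[\theta\mid s_0]>0)>0$.

(iii) For each $i\ge0$, the two conditional laws of $s_i$ are distinct and mutually absolutely continuous, and $\xi_i=\log\frac{d\mathbb P_L}{d\mathbb P_H}(s_i)$ satisfies $\mathbb E_L[\xi_i^2]<\infty$.

Assumption 1 is maintained throughout. Part (i) says that an uninformed consumer would abstain. Part (ii) allows learning to begin. Part (iii) covers Gaussian signals and all informative, non-conclusive signals with finitely many values. Let $D=\mathbb E_L[\xi_1]>0$.

A policy is *incentive compatible* (IC) if $\mathbb E[a_t\theta]\ge0$ for all $t$, that is,

$$\mathbb P_L(a_t=1)\le\kappa\,\mathbb P_H(a_t=1). \tag{2}$$

Obedience after $a_t=0$ then follows from $\mathbb E[\theta]<0$. The *loss* of a policy $\phi$ is its shortfall in total surplus relative to full information:

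$$\mathcal L(\phi)=\sum_{t=1}^T\big(g-\mathbb E[a_t\theta]\big)=g\sum_{t=1}^T\mathbb P_H(a_t=0)+c\,\mathbb E_L[n_{T+1}]. \tag{3}$$

The product is *idle* when $a_t=0$. A *run* is a maximal block of consecutive periods with $a_t=1$. The start of the first run is the *launch*, and the start of any later run is a *reinstatement*. Let $N$ be the number of reinstatements. Neither a late launch nor a permanent withdrawal adds to $N$.

Let $\mathcal L_k(T)$ be the infimum of the loss over IC policies with $N\le k$ almost surely. Let $\mathcal L^*(T)$ be the infimum over all IC policies.

### 2.2 The Uncapped Benchmark

Write $S_n=\xi_1+\dots+\xi_n$, and let $X_t=\xi_0+S_{n_t}$ be the evidence against the product at the start of period $t$. The platform's belief in high quality is decreasing in $X_t$, and consumption has positive expected value exactly when $X_t<\log\kappa$.

A *threshold policy* has deterministic cutoffs $b_t\in[-\infty,\infty]$ such that $a_t=1$ if $X_t<b_t$ and $a_t=0$ if $X_t>b_t$. Section 4 uses the following result.

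**Fact** (Lyu, 2026; Definition 2, Propositions 2–3 and Lemma B.6 in the working-paper numbering). *The loss $\mathcal L^*(T)$ is attained by a threshold policy $\phi^o$ that recommends whenever $X_t<\log\kappa$. There is a date $\hat t$ such that (2) holds with equality for $t<\hat t$, and the set of beliefs at which $\phi^o$ recommends shrinks over time from $\hat t$ on.*

**Notation:** The letter $C$ denotes positive constants that depend only on $p_0,\theta_L,\theta_H$ and the signal laws. Its value may change from line to line. Put $\log^{(0)}T=T$ and $\log^{(j+1)}T=\max\{1,\log\log^{(j)}T\}$, and let $\log^*T=\min\{j:\log^{(j)}T=1\}$.

## 3 Characterization of the Cost of a Cap

### 3.1 The Launch Recursion

Let the *rank* $U\in[0,1)$ be the quantile of $\xi_0$ under $\mathbb P_L$, with atoms split by independent randomization. A low rank is good news. Under $\mathbb P_L$ the rank is uniform. Its distribution function $R$ under $\mathbb P_H$ is concave, strictly increasing on $[0,1]$, and equal to one on $[1,\infty)$. By the Neyman–Pearson lemma, every event $E$ determined by $s_0$ and the seed satisfies

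$$\mathbb P_H(E)\le R(\mathbb P_L(E)). \tag{4}$$

By Assumption 1(ii), we can fix $y\in(0,1)$ with $\kappa R(y)>y$. Put $\gamma=(\kappa R(y)-y)/2$ and $M=\lceil 1/y\rceil$. For $w\ge-\gamma$ and $h\ge0$, define

$$F(w)=\max\{x\ge0:\ x-w\le\kappa R(x)\},\qquad \Gamma(h)=\sum_{i\ge1}\big(1-R(F^i(h))\big),$$

where $F^i$ is the $i$-th iterate of $F$.

To interpret these objects, suppose that quality has been identified whenever the rank is below $w$. Then (2) allows the platform to test all ranks between $w$ and $F(w)$ at once. If it starts from $w=h$ and repeats this step, $\Gamma(h)$ is the expected number of tests through which a high-quality product waits for its launch.

**Lemma 1.**

(a) *$F$ is strictly increasing and $(1/\gamma)$-Lipschitz, and $F(w)=w+\kappa R(F(w))\ge w+y+2\gamma$.*

(b) *$F(w)=w+\kappa$ for $w\ge1-\kappa$.*

(c) *Only the first $M$ terms of $\Gamma$ can be non-zero. The function $\Gamma$ is non-increasing and Lipschitz, and it is positive on $[0,1-\kappa)$.*

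### 3.2 The Main Result

**Proposition 1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $T\geq 1$ and all integers $k\ge0$, with $(m,h)$ given by (1),*

$$\Big|\mathcal L_k(T)-\frac cD\log T-\frac gD\,\Gamma(h)\log^{(m+1)}T\Big|\le\varepsilon\log^{(m+1)}T+C_\varepsilon .$$

*Moreover, $\mathcal L^*(T)=\frac cD\log T+O(1)$. Hence, for each fixed $k$, as $T\to\infty$,*

$$\mathcal L_k(T)-\mathcal L^*(T)\sim\frac gD\,\Gamma(h)\log^{(m+1)}T .$$

For illustration, take the primitives of Lyu's numerical example: $\theta=\pm1$, $p_0=0.2$, and signals that are normal with mean $\theta$ and variance $9$. Then $\kappa=1/4$, $D=2/9$ and $R(x)=\Phi(\Phi^{-1}(x)+2/3)$, where $\Phi$ is the standard normal distribution function. The uncapped loss is $3.6\log T+O(1)$. The costs of the first four caps are as follows, with rounded coefficients.

| Cap $k$ | $m$ | $h$ | Leading term of $\mathcal L_k-\mathcal L^*$ |
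|---|---|---|---|
| 0 | 0 | 0 | $2.7\log T$ |
| 1 | 1 | 1/4 | $0.46\log^{(2)}T$ |
| 2 | 2 | 1/2 | $0.10\log^{(3)}T$ |
| 3 | 4 | 0 | $2.7\log^{(5)}T$ |

A ban on reinstatements raises the long-horizon loss by about 75 percent. No cap has a cost of order $\log^{(4)}T$.

### 3.3 The Lower Bound

Split the expected idle time of a high-quality product into

$$Q=\sum_{t\le T/2}\mathbb P_H(a_t=0),\qquad Q'=\sum_{T/2<t\le T}\mathbb P_H(a_t=0).$$

The next lemma shows that the early delay $Q$ is paid in addition to the usual cost of learning. Its proof is a change-of-measure argument in the tradition of Lai & Robbins (1985).

**Lemma 2.** *Every policy, whether IC or not, satisfies:*

(a) $D\,\mathbb E_L[n_{T+1}]\ge\log T-\log(1+Q')-C$;

(b) $\mathcal L(\phi)\ge\frac cD\log T+gQ-C$.

In Lemmas 3 and 4, $\varepsilon\in(0,\gamma/2]$, $m\ge0$ is an integer and $h\in[0,1-\kappa)$. The number $\ell(\varepsilon)>1$ is sufficiently large, and depends only on $\varepsilon$ and the primitives. Given $\ell\ge\ell(\varepsilon)$, define the scales

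$$\ell_{-1}=\log\ell,\qquad \ell_0=\ell,\qquad \ell_{j+1}=e^{\ell_j}.$$

**Lemma 3.** *Suppose $\ell=\log^{(m+1)}T\ge\ell(\varepsilon)$. Every IC policy with $\mathbb E_L[N]\le m(1-\kappa)+h$ has*

$$Q\ge\big(\Gamma(h)/D-C\varepsilon\big)\,\ell .$$

The proof places $m$ checkpoints at successive scales. Each absorbs about $1-\kappa$ of the reinstatement budget, which leaves about $h$ for reinstatements before the first checkpoint. Outside an event of low-quality probability about $h$, an early first run must therefore last about $\ell/D$ periods, since a shorter run gives too little evidence to justify waiting until that checkpoint. Constraint (2) then prevents launches from proceeding faster than the recursion $F$.

### 3.4 Rotating Policies

The matching design recommends the product as long as the evidence from consumption is below a *tolerance*, which rises in steps that depend on the rank. Tolerances are laid out in increasing order along the real line. A window of length one slides to the right, and the product reads its tolerance at the point of the window that equals its rank modulo one. This wrap-around device, familiar from McNaughton (1959), turns a bound on the average number of reinstatements into a bound that holds surely.

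**Definition 1.** Given $(\varepsilon,\ell,m,h)$ with $\ell\ge\ell(\varepsilon)$, the *rotating policy* is constructed as follows.

- **Step 1 (levels and margins).** Let $A_j=(1+\varepsilon)\ell_j$ for $-1\le j<m$, and $A_m=\ell_m$. Let $\delta_{-1}=\delta_0=\varepsilon$, and $\delta_j=1/\ell_j$ for $1\le j\le m$. Put $\delta=\sum_{j=1}^m\delta_j$.

- **Step 2 (layout).** Let
$$\sigma_{-1}=-\delta,\quad \sigma_0=h-\delta,\quad \sigma_j=\sigma_{j-1}+1-\kappa+\delta_j\ \ (1\le j\le m),\quad \sigma_{m+1}=\sigma_m+1.$$
Thus $\sigma_m=m(1-\kappa)+h$. Put $\Lambda(v)=0$ for $v<0$. For $v\ge0$, put $\Lambda(v)=A_j$, where $j\le m$ is the largest index with $\sigma_j\le v$.

- **Step 3 (calendar).** Time is divided into rounds $j=-1,0,\dots,m$, each consisting of slots $i=0,\dots,M$. Let $\rho=\mathbb E_L[e^{-\xi_1/2}]<1$ and $K=2/\log(1/\rho)$. A slot of round $j$ lasts $d_j=\lceil KA_j\rceil$ periods, with two exceptions. Slots $0,\dots,M-1$ of round $0$ last $d_*=\lceil(1+2\varepsilon)\ell/D\rceil$ periods, and the final slot $(m,M)$ never ends.

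- **Step 4 (window).** Let
$$w_{j,0}=\sigma_j,\qquad z_{j,i}=F(w_{j,i}-\delta_j),\qquad w_{j,i+1}=\min\{z_{j,i},\sigma_{j+1}\}.$$
For $t$ in slot $(j,i)$, write $(w_t,z_t)=(w_{j,i},z_{j,i})$. Let $V_t$ be the unique point of $U+\mathbb Z$ in $[z_t-1,z_t)$. The tolerance is $B_t=\Lambda(V_t)$, and $a_t=1$ if and only if $S_{n_t}<B_t$.

Positions in $[w_t,z_t)$ are those currently under test. Positions below $w_t$ either have not been launched or have had enough time to reach their tolerance if quality is low. The margin $\delta_j$ absorbs the errors of both kinds that noisy signals create. Put $\beta_t=\exp\{-\Lambda((z_t-1)^+)\}$.

**Lemma 4.** *The rotating policy has the following properties.*

(a) *$N\le\lceil\sigma_m\rceil$, $\mathbb E_L[N]\le\sigma_m$ and $\mathbb E_H[N]\le1$.*

(b) *In round $j$, we have $\beta_t\le\delta_j/4$ and*
$$\mathbb P_L(a_t=1)\le\kappa R(z_t)-\tfrac34\delta_j,\qquad \mathbb P_H(a_t=0)\le1-R(z_t)+\beta_t .$$
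*In particular, (2) holds with slack at least $1/(2\ell_m)$.*

(c) *For every $T$,*
$$\sum_{t\le T}\beta_t\le\varepsilon+Te^{-\ell_m},\qquad \sum_{t\le T}\big(1-R(z_t)\big)\le\big(\Gamma(h)/D+C\varepsilon\big)\ell .$$

(d) *We have $z_t>y$ for all $t$, and $z_t\ge1$ for $t\ge Ce^\ell$. The final slot starts by period $C\ell_m$, and $B_t=\ell_m$ throughout it.*

## 4 The Number of Reinstatements

### 4.1 Approaching the Uncapped Optimum

The next result measures total surplus, without dividing by the number of consumers. The cost of the cap moves from arbitrarily large to arbitrarily small within a range of caps whose width does not depend on $T$.

**Proposition 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $T$ and $k$:*

(a) *if $k\ge(1-\kappa)\log^*T+C_\varepsilon$, then $\mathcal L_k(T)-\mathcal L^*(T)\le\varepsilon$;*

(b) *if $k\le(1-\kappa)\log^*T-C_\varepsilon$, then $\mathcal L_k(T)-\mathcal L^*(T)\ge1/\varepsilon$.*

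The policy behind part (a) follows $\phi^o$ for a bounded number of periods and then rotates. It withdraws the product for good once it has used as many trials as $\phi^o$ would have used.

### 4.2 Threshold Policies

**Proposition 3.** *Every IC threshold policy satisfies*

$$\mathcal L(\phi)\ge g\big(Te^{-C(1+\mathbb E_L[N])}-1\big).$$

*In particular, under a fixed cap its loss is of order $T$. Under the optimal design $\phi^o$, we have $\mathbb E_L[N]=\Theta(\log T)$ as $T\to\infty$.*

A common cutoff leaves suspended products just beyond it. Any large relaxation would release almost all of them at once and violate (2). The cutoff must therefore move in bounded steps, and products are reinstated repeatedly along the way. A rotating policy relaxes the tolerance by a large amount, but only for some ranks at a time.

### 4.3 Costly Reinstatements

**Proposition 4.** *Suppose that there is no cap, but each reinstatement costs $f>0$. Then, as $T\to\infty$,*

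$$\inf_{\phi\ \mathrm{IC}}\big\{\mathcal L(\phi)+f\,\mathbb E[N]\big\}=\frac cD\log T+f(1-p_0)(1-\kappa)\log^*T+O(1).$$

*Without the IC constraints, the infimum is $\frac cD\log T+O(1)$.*

The loss due to incentives is thus bounded when reinstatements are free, and unbounded under any positive cost. The coefficient $(1-p_0)(1-\kappa)$ is the probability with which a fully informed sender who wants consumption must nevertheless advise against it in the static problem of Kamenica & Gentzkow (2011).

## 5 Conclusion and Remarks

Temporary suspensions are necessary for first-order efficiency in this model, but very few of them are needed. Their number is governed by the probability $1-\kappa$ with which a low-quality product must be withheld in every period.

Lemma 3 restricts only the expected number of reinstatements of a low-quality product. Proposition 1 therefore also holds, with the same proof, for any real budget $k\ge0$ imposed on $\mathbb E_L[N]$. For integer $k$, the sure and the expected constraint have the same asymptotic cost.

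The results concern long horizons and binary quality, and I have not characterized the exactly optimal capped policy. At realistic horizons the higher iterated logarithms are small, and the additive constants may dominate them.

## A Proofs

### A.1 Preliminaries

For $A\ge0$, let $\tau(A)=\min\{n\ge0:S_n\ge A\}$. I use four standard facts.

**(W1)** $\mathbb P_H(\tau(A)<\infty)\le e^{-A}$. This is the maximal inequality for the mean-one $\mathbb P_H$-martingale $e^{S_n}$.

**(W2)** Under $\mathbb P_L$, the expected overshoot of $S_n$ when it first exceeds a level $A\ge0$ is at most $\mathbb E_L[\xi_1^2]/D$ (Lorden, 1970, Theorem 1). By Wald's identity, $\mathbb E_L[\tau(A)]\le A/D+C$.

**(W3)** Since $\rho=\mathbb E_L[e^{-\xi_1/2}]=\mathbb E_H[e^{\xi_1/2}]$, Markov's inequality gives $\mathbb P_L(S_n<A)\le e^{A/2}\rho^n$ and $\mathbb P_H(S_n\ge0)\le\rho^n$. In particular, $\mathbb P_L(\tau(A)>\lceil KA\rceil)\le e^{-A}$.

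**(W4)** Under any policy, the likelihood ratio $d\mathbb P_L/d\mathbb P_H$ of the history through period $t$ is $e^{X_{t+1}}$. Hence, for every event $E$ determined by that history and every real $b$,

$$\mathbb P_L(E)\le\mathbb P_L(E,\ X_{t+1}>b)+e^b\,\mathbb P_H(E).$$

I also use $\ell_{j+1}\ge2\ell_j$. It implies that $\sum_{j\ge0}\ell_j^{-\varepsilon}\to0$ as $\ell\to\infty$ and that $\delta\le2/\ell_1$. Finally, note that $\gamma/2<\kappa/4<1/4$.

### A.2 Proof for Lemma 1

*Proof.* The function $\psi(x)=x-\kappa R(x)$ is convex and continuous, tends to infinity, and has $\psi(y)=-2\gamma$. For $w\ge-\gamma$, $F(w)$ is therefore the unique solution of $\psi(x)=w$ with $x>y$. This gives strict monotonicity and the identity in (a). The inequality in (a) follows from $\kappa R(F(w))\ge\kappa R(y)=y+2\gamma$.

Since $\psi(x)=x-\kappa$ for $x\ge1$, part (b) holds, and $F(w)<1$ for $w<1-\kappa$. By convexity, every chord of $\psi$ to the right of $F(-\gamma)$ has slope at least $\gamma/(F(-\gamma)-y)\ge\gamma$. This gives the Lipschitz bound.

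For (c), part (a) gives $F^i(h)\ge1$ for $i\ge M$. Concavity makes $R$ Lipschitz with constant $1/y$ on $[y,\infty)$, so $\Gamma$ is Lipschitz, and it is non-increasing. Its first term is positive when $h<1-\kappa$. Q.E.D.

### A.3 Proof for Lemma 2

*Proof.* Let $\bar n=\mathbb E_L[n_{T+1}]$. For (a), we may assume $D\bar n<\log T$. Draw a period $\pi$ uniformly from the integers in $(T/2,T]$, independently of everything else. Then

$$\alpha:=\mathbb P_L(a_\pi=1)\le 2\bar n/T,\qquad \alpha':=\mathbb P_H(a_\pi=0)\le2Q'/T .$$

By (W4) and Wald's identity, the relative entropy of the whole history under $\mathbb P_L$ with respect to $\mathbb P_H$ is $\mathbb E_L[\xi_0]+D\bar n$. The data-processing inequality, applied to $a_\pi$, gives

$$\mathbb E_L[\xi_0]+D\bar n\ge(1-\alpha)\log\frac1{\alpha'}-\log2\ge\log T-\alpha\log T-\log(1+Q')-2\log2 .$$

Since $\alpha\log T\le2(\log T)^2/(DT)\le C$, part (a) follows.

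By (3), $\mathcal L(\phi)=gQ+gQ'+c\bar n$. Part (b) follows from (a), because $gx-\frac cD\log(1+x)$ is bounded below on $x\ge0$. Q.E.D.

### A.4 Proof for Lemma 3

*Proof.* Here $o(1)$ denotes a term that vanishes as $\ell\to\infty$ for fixed $\varepsilon$, uniformly in $m$, $h$ and the policy. Since $\Gamma\le M$, we may assume $Q\le M\ell/D$. Note that $\ell_{m+1}=T$. Define

$$t_j=\lceil \ell_{j+1}^{\,1-\varepsilon}\rceil=\lceil e^{(1-\varepsilon)\ell_j}\rceil\quad(0\le j\le m),\qquad d=\lfloor(1-3\varepsilon)\ell/D\rfloor .$$

For large $\ell$, we have $(M+1)d\le t_0/2$, $t_{j+1}\ge2t_j$ and $t_m\le T/2$. Let $\nu$ be the launch date, with $\nu=\infty$ if there is no launch.

If an event $E$ implies at least $r$ idle periods up to $T/2$, then $\mathbb P_H(E)\le Q/r$. I combine this observation with (W4) three times.

**Claim (a).** *Let $I$ be the event that a reinstatement occurs by period $t_0$. Then $\mathbb P_L(I)\le h+o(1)$.*

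*Proof for Claim (a).* First,

$$\mathbb P_L(\nu>t_0)\le\mathbb P_L(\xi_0>\ell/2)+e^{\ell/2}Q/t_0=o(1).$$

For $0\le j<m$, let $E_j$ be the event that the product is idle in all periods from $t_j$ to $t_{j+1}$. On $E_j$ the evidence stays at $X_{t_j}$ during those periods. Since $\mathbb E_L|X_t|\le Ct$, Markov's inequality gives

$$\mathbb P_L(E_j)\le\mathbb P_L\big(X_{t_j}>\ell_{j+1}/2\big)+e^{\ell_{j+1}/2}\,\frac{2Q}{t_{j+1}}\le C\ell_{j+1}^{-\varepsilon}+C\ell e^{-\ell_{j+1}/4}.$$

Hence $\sum_{j<m}\mathbb P_L(E_j)=o(1)$.

If $a_{t_j}=0$ and $E_j$ fails, a run starts in $(t_j,t_{j+1}]$. At most one of these runs is the first run, and that is possible only if $\nu>t_0$. Therefore

$$N\ge\mathbf 1_I+\sum_{j=0}^{m-1}\big(\mathbf 1_{\{a_{t_j}=0\}}-\mathbf 1_{E_j}\big)-\mathbf 1_{\{\nu>t_0\}} .$$

By (2), $\mathbb P_L(a_{t_j}=0)\ge1-\kappa$. Taking expectations under $\mathbb P_L$ proves the claim. □

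**Claim (b).** *Let $G$ be the event that $\nu\le Md$ and the first run lasts fewer than $d$ periods. Then $h':=\mathbb P_L(G)\le h+o(1)$.*

*Proof for Claim (b).* On $G\setminus I$ there are fewer than $d$ consumptions in the first $t_0$ periods. Thus

$$\mathbb P_L(G\setminus I)\le\mathbb P_L\Big(\xi_0+\max_{n\le d}S_n>(1-2\varepsilon)\ell\Big)+e^{(1-2\varepsilon)\ell}\,\frac{2Q}{t_0}.$$

The first term is $o(1)$, because $d^{-1}\max_{n\le d}S_n\to D$ almost surely under $\mathbb P_L$. The second is at most $C\ell e^{-\varepsilon\ell}$. Claim (a) completes the argument. □

Let $x(t)=\mathbb P_L(\nu\le t)$. No consumption signal arrives before the launch, so $\nu$ is determined by $s_0$ and the seed. By (4),

$$\mathbb P_H(a_t=1)\le R(x(t)). \tag{A.1}$$

Let $t\le Md$. If $t-d<\nu\le t$ and $G$ fails, then $a_t=1$. By (2) and (A.1), this event has $\mathbb P_L$-probability at most $\kappa R(x(t))$. For $t\in((i-1)d,id]$ with $1\le i\le M$, sum this bound over the dates $t,t-d,\dots,t-(i-1)d$ to obtain

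$$x(t)\le h'+\kappa\sum_{r=0}^{i-1}R\big(x(t-rd)\big). \tag{A.2}$$

I claim that $x(t)\le F^i(h')$ for such $t$. If this holds for all smaller $i$, then (A.2) and Lemma 1(a) give

$$x(t)-\kappa R(x(t))\le h'+\kappa\sum_{r=1}^{i-1}R(F^r(h'))=F^{i-1}(h').$$

The definition of $F$ completes the induction. Using (A.1) once more,

$$Q\ge d\sum_{i=1}^M\big(1-R(F^i(h'))\big)=d\,\Gamma(h')\ge d\big(\Gamma(h)-o(1)\big),$$

where the last step uses Claim (b) and Lemma 1(c). The lemma follows from the definition of $d$. Q.E.D.

### A.5 Proof for Lemma 4

*Proof.* Take $\ell$ large enough that $\delta\le\min\{\varepsilon,1-\kappa\}$ and $1/\ell\le\varepsilon$. Every argument of $F$ in Definition 1 is then at least $-2\varepsilon\ge-\gamma$. By Lemma 1(a), $z_{j,i}>y$ and $z_{j,i}\ge w_{j,i}+y$. Since $0\le\sigma_{j+1}-\sigma_j\le1$, it follows that

$$w_{j,M}=\sigma_{j+1}. \tag{A.3}$$

Thus $w_t$ is non-decreasing. The margins $\delta_j$ are non-increasing, so $z_t$, $V_t$ and $B_t$ are non-decreasing as well. By induction on $t$,

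$$n_t\le\tau(B_t),\qquad\text{and}\qquad a_t=1\iff n_t<\tau(B_t). \tag{A.4}$$

I next locate the window. In round $j\ge1$,

$$z_t\ge z_{j,0}=F(\sigma_{j-1}+1-\kappa). \tag{A.5}$$

The right side equals $\sigma_{j-1}+1$ if $\sigma_{j-1}\ge0$. Whatever the sign of $\sigma_{j-1}$, we therefore have $(z_t-1)^+\ge\sigma_{j-1}$. Hence

$$\beta_t\le e^{-A_{j-1}}=\ell_j^{-1-\varepsilon}\ \text{ in round } j\ge1,\qquad \beta_t\le e^{-A_{-1}}=\ell^{-1-\varepsilon}\ \text{ in rounds } -1,0. \tag{A.6}$$

In the final slot, $z_t=F(\sigma_m+1-\delta_m)\ge\sigma_m+1$. So in that slot $z_t\ge1$, $B_t=\ell_m$ and $\beta_t=e^{-\ell_m}$.

*Part (d).* Leaving out the final slot, round $j$ lasts at most $C\ell_j$ periods. Since $\sigma_1\ge0$, (A.5) gives $z_t\ge1$ in all rounds $j\ge2$. Together with the preceding observations, this proves (d).

*Part (a).* A run can start only when $B_t$ takes a new positive value. These values are among $\Lambda(U+n)$, $n=0,1,\dots$, and they all equal $A_m$ once $U+n\ge\sigma_m$. So

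$$N\le\#\{n\ge0:U+n<\sigma_m\}.$$

This count is at most $\lceil\sigma_m\rceil$ and has $\mathbb P_L$-mean $\sigma_m$. Each reinstatement follows a suspension at a different level $A_j$ with $j<m$. By (W1), $\mathbb E_H[N]\le\sum_{j<m}e^{-A_j}\le1$ for large $\ell$.

*Part (b).* By (A.6), $\beta_t\le\delta_j/4$ for large $\ell$. We have $V_t\ge0$ exactly when $U<z_t$, and in that case $e^{-B_t}\le\beta_t$. Given quality, $U$ is independent of $(S_n)$. So (W1) and (A.4) give the bound on $\mathbb P_H(a_t=0)$.

Under $\mathbb P_L$, $V_t$ is uniform on its window. By Lemma 1(a),

$$\mathbb P_L(V_t\ge w_t)\le z_t-w_t=\kappa R(z_t)-\delta_j .$$

If $V_t<0$, then $a_t=0$. It remains to show that $\mathbb P_L(a_t=1\mid V_t=v)\le\delta_j/4$ for every $v$ in the window with $0\le v<w_t$. Let $t$ lie in slot $(j,i)$, and let $\Lambda(v)=A_{j'}$. Since $w_t\le\sigma_{j+1}$, we have $j'\le j$.

- Case 1: $j'<j$. By (A.3), $v<\sigma_{j'+1}<z_{j',M}$. So the product already had position $v$ in slot $(j',M)$, which lasted $d_{j'}$ periods.
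- Case 2: $j'=j$. Then $v\ge\sigma_j$, so $i\ge1$ and $v<w_{j,i}\le z_{j,i-1}$. So the product already had position $v$ in slot $(j,i-1)$. That slot lasted $d_j$ periods if $j\ne0$, and $d_*$ periods if $j=0$.

In either case the tolerance has been $A_{j'}$ since the start of the earlier slot. If $a_t=1$, the product was therefore recommended throughout that slot, and by (A.4), $\tau(A_{j'})$ exceeds the slot's length.

For a slot of length $d_{j'}$, (W3) bounds the probability of this by $e^{-A_{j'}}\le\beta_t\le\delta_j/4$. For a slot of length $d_*$, the probability is at most $\mathbb P_L(S_{d_*}<(1+\varepsilon)\ell)$. By the law of large numbers, this is below $\varepsilon/4=\delta_0/4$ for large $\ell$.

The two bounds in (b) give slack at least $\delta_j/2\ge1/(2\ell_m)$ in (2).

*Part (c).* By (A.6) and the lengths of the rounds,

$$\sum_{t\le T}\beta_t\le C\sum_{j\ge0}\ell_j^{-\varepsilon}+Te^{-\ell_m}.$$

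This gives the first bound for large $\ell$.

For the second bound, the final slot and all rounds $j\ge2$ contribute nothing. Round $-1$ contributes at most $C\log\ell$. In round $1$, (A.5) gives $z_t\ge F(1-\kappa-\delta)\ge1-\delta/\gamma$, so this round contributes at most $C\ell_1\delta\le C$.

For round $0$, let

$$e_i=\big(\min\{F^{i+1}(h),1\}-z_{0,i}\big)^+ .$$

Then $e_0\le2\varepsilon/\gamma$. Since $\sigma_1\ge1-\kappa-\varepsilon$,

$$w_{0,i+1}\ge\min\{F^{i+1}(h),1-\kappa\}-e_i-\varepsilon .$$

Also, $F(\min\{x,1-\kappa\})=\min\{F(x),1\}$. The Lipschitz bound on $F$ then gives $e_{i+1}\le(e_i+2\varepsilon)/\gamma$. Thus $e_i\le C\varepsilon$ for $i\le M$, and

$$1-R(z_{0,i})\le1-R(F^{i+1}(h))+C\varepsilon .$$

Slots $0,\dots,M-1$ contribute at most $d_*(\Gamma(h)+C\varepsilon)$. Slot $M$, if it is not the final slot, contributes at most $C\varepsilon d_0$. Adding these terms proves (c) for large $\ell$. Q.E.D.

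### A.6 Proof for Proposition 1

*Proof.* It suffices to treat $\varepsilon\le\gamma/2$ and to obtain the error $C\varepsilon\log^{(m+1)}T+C_\varepsilon$.

Suppose first that $\ell=\log^{(m+1)}T\ge\ell(\varepsilon)$. Lemmas 2(b) and 3 give the lower bound. For the upper bound, use the rotating policy. It is IC and has $N\le k$. Here $\ell_m=\log T$, so (A.4) and (W2) give $\mathbb E_L[n_{T+1}]\le D^{-1}\log T+C$. By (3) and Lemma 4(b)–(c),

$$\mathcal L(\phi)\le\frac cD\log T+g\big(\Gamma(h)/D+C\varepsilon\big)\ell+C. \tag{A.7}$$

Suppose instead that $\log^{(m+1)}T<\ell(\varepsilon)$. The lower bound follows from Lemma 2(b). If $\log T<\ell(\varepsilon)$, never recommending has bounded loss. Otherwise, there is $0\le m'<m$ with $\log^{(m'+1)}T\in[\ell(\varepsilon),e^{\ell(\varepsilon)})$. The rotating policy with this value of $\ell$, and with $(m',0)$ in place of $(m,h)$, respects the cap. By (A.7), its loss is at most $\frac cD\log T+C_\varepsilon$.

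For a fixed $\varepsilon$, the last construction also gives $\mathcal L^*(T)\le\frac cD\log T+C$. Lemma 2(b) gives the reverse bound. The asymptotic equivalence follows because $\Gamma(h)>0$. Q.E.D.

### A.7 Proof for Proposition 2

*Proof.* *Part (b).* Given an IC policy, apply Lemmas 2(b) and 3 with $h=0$, $m=\lceil\mathbb E_L[N]/(1-\kappa)\rceil$ and a small fixed $\varepsilon$. Since $\Gamma(0)>0$,

$$\mathcal L(\phi)\ge\frac cD\log T+C^{-1}\log^{(m+1)}T-C .$$

When $\log^{(m+1)}T<\ell(\varepsilon)$, this follows from Lemma 2(b) alone. The inequality $e^x\ge2x$ gives $\log^{(j)}T\ge2^{\log^*T-j-1}$ for all $j$. Hence

$$\mathcal L(\phi)\ge\frac cD\log T+C^{-1}\,2^{\,\log^*T-\mathbb E_L[N]/(1-\kappa)}-C. \tag{A.8}$$

Part (b) follows, because $\mathcal L^*(T)\le\frac cD\log T+C$.

*Part (a).* Since $N\le T$, we may assume that $T$ is large in terms of $\varepsilon$. It suffices to treat $\varepsilon\le\gamma/2$ and to obtain an excess loss of at most $C\varepsilon$.

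Let $n^o$ be the total number of consumptions under $\phi^o$, viewed as a function of its seed and the sequence $(s_i)_{i\ge0}$. By Proposition 1, Lemma 2(b) and (3), the policy $\phi^o$ satisfies

$$Q\le C,\qquad \mathbb P_H(n^o\le T/2)\le C\,\frac{\log T}{T}. \tag{A.9}$$

It also satisfies $\mathbb P_H(n^o=T)\ge q$, where $q=\mathbb P_H(\xi_0+S_n<\log\kappa\text{ for all }n\ge0)$. Assumption 1(ii) and (W1) give $q>0$.

Choose $m$ such that $\ell=\log^{(m+1)}(T^2)\in[\ell(\varepsilon),e^{\ell(\varepsilon)})$. Then $m\le\log^*T$ and $\ell_m=2\log T$. Take $\Lambda$ and $(z_t)$ from Definition 1 with $h=0$. By Lemma 4(d), $z_t\ge1$ after some date $\bar t$ that depends on $\varepsilon$ but not on $T$.

Fix an integer $r$, to be chosen in terms of $\varepsilon$. Treat the history of $\phi^o$ through period $2r$ as a new initial signal. Let $\tilde U$ be its rank, and let $\tilde R$ be the distribution function of $\tilde U$ under $\mathbb P_H$. This history includes $s_0$, so $\tilde R\ge R$ by the Neyman–Pearson lemma.

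By (W3) and (A.9), the event $\{n_{2r+1}\ge r,\ S_r<0\}$ has $\mathbb P_L$-probability at most $\rho^r$ and $\mathbb P_H$-probability at least $1-C/r-\rho^r$. By (4) for the new signal, we can therefore choose $r$, independently of $T$, so that

$$\bar t\,\big(1-\tilde R(y)\big)\le\varepsilon .$$

Let $\phi'$, with recommendations $a'_t$, follow $\phi^o$ for $2r$ periods and then start the rotating policy. It uses the schedule $(\Lambda,z)$ just chosen, the rank $\tilde U$, and only the signals that arrive after period $2r$. Given quality, those signals are i.i.d. and independent of $\tilde U$.

The proof of Lemma 4(b) therefore gives the same bound under $\mathbb P_L$, and gives the bound under $\mathbb P_H$ with $\tilde R$ in place of $R$. So after period $2r$, the policy $\phi'$ satisfies (2) with slack at least $1/(4\log T)$. By Lemma 4(c)–(d),

$$\sum_{t=2r+1}^T\mathbb P_H(a'_t=0)\le2\varepsilon+1/T. \tag{A.10}$$

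Let $\phi''$ follow $\phi'$ but stop permanently once it has made $n^o$ consumptions. This is a valid policy. Knowing the seed and $s_0,\dots,s_n$, the platform can simulate $\phi^o$ and determine whether it would ever request $s_{n+1}$.

**Claim.** *For large $T$, the policy $\phi''$ is IC.*

*Proof for the claim.* Through period $2r$, it coincides with $\phi^o$.

For $2r<t\le T/2$, the additional stop can matter only if $n^o\le T/2$. It cannot raise $\mathbb P_L(a_t=1)$, and by (A.9) it lowers $\mathbb P_H(a_t=1)$ by at most $C\log T/T$. This is less than the slack.

For $t>T/2$, the final slot has already lasted more than $d_m$ periods. By (W3) and (W1), both $\mathbb P_L(a'_t=1)$ and $\mathbb P_H(a'_t=0)$ are at most $T^{-2}$. The additional stop has no effect when $n^o=T$. So $\phi''$ recommends with $\mathbb P_H$-probability at least $q-T^{-2}$, and (2) holds. □

Let $n'$ be the total number of consumptions under $\phi'$. Under $\phi''$ the total is $\min\{n^o,n'\}$. Moreover, $n^o-n'$ is at most the number of idle periods of $\phi'$ after period $2r$. By (3) and (A.10),

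$$\mathcal L(\phi'')\le\mathcal L^*(T)+g(2\varepsilon+1/T).$$

Finally, Lemma 4(a) shows that $\phi''$ has

$$N\le2r+1+\lceil m(1-\kappa)\rceil\le(1-\kappa)\log^*T+C_\varepsilon .$$

Q.E.D.

### A.8 Proof for Proposition 3

*Proof.* By (2), $b_t<\infty$ for all $t$. Put $\bar b_t=\max\{0,b_1,\dots,b_t\}$, with $\bar b_0=0$. For $b\ge0$, let

$$\tau'(b)=\min\{n\ge0:\xi_0+S_n>b\},\qquad Y(b)=\xi_0+S_{\tau'(b)} .$$

Conditioning on $\xi_0$ and using (W2) gives

$$\mathbb E_L[Y(b)-b]\le C_0:=\mathbb E_L|\xi_0|+\mathbb E_L[\xi_1^2]/D .$$

A threshold policy has $n_{t+1}\le\tau'(\bar b_t)$, and hence $X_{t+1}\le Y(\bar b_t)$. With $\Delta=4C_0/(1-\kappa)$, Markov's inequality gives

$$\mathbb P_L(X_{t+1}\ge\bar b_t+\Delta)\le(1-\kappa)/4. \tag{A.11}$$

But (2) requires $\mathbb P_L(X_{t+1}\ge b_{t+1})\ge1-\kappa$. Therefore $\bar b_{t+1}<\bar b_t+\Delta$.

Let $J=\lfloor\bar b_T/(2\Delta)\rfloor$. For $1\le i\le J$, let $t_i$ be the first period with $\bar b_t\ge2i\Delta$. Then $b_{t_i}=\bar b_{t_i}<(2i+1)\Delta$, so $b_{t_{i+1}}>\bar b_{t_i}+\Delta$.

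If the product is idle in all periods from $t_i$ to $t_{i+1}$, then $X_{t_i+1}=X_{t_{i+1}}\ge b_{t_{i+1}}$. By (A.11), this has $\mathbb P_L$-probability at most $(1-\kappa)/4$. Since $\mathbb P_L(a_{t_i}=0)\ge1-\kappa$, a run starts in $(t_i,t_{i+1}]$ with $\mathbb P_L$-probability at least $3(1-\kappa)/4$. Summing over $i$,

$$1+\mathbb E_L[N]\ge\tfrac34(1-\kappa)(J-1).$$

By Wald's identity,

$$D\,\mathbb E_L[n_{T+1}]\le D\,\mathbb E_L[\tau'(\bar b_T)]\le\bar b_T+C_0\le C\big(1+\mathbb E_L[N]\big).$$

Lemma 2(a) and $\mathcal L(\phi)\ge gQ'$ now give the inequality in the proposition.

Since $\phi^o$ is a threshold policy with loss $O(\log T)$, it has $\mathbb E_L[N]\ge C^{-1}\log T$ for large $T$. Conversely, no run of $\phi^o$ starts after $\hat t$, because beliefs do not move in idle periods and the recommendation sets shrink. Each period before $\hat t$ contributes exactly $g$ to (3), and every period contributes a non-negative amount. Hence $N\le\hat t\le1+\mathcal L^*(T)/g=O(\log T)$. Q.E.D.

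### A.9 Proof for Proposition 4

*Proof.* For the upper bound, fix $\varepsilon$ and use the rotating policy with $h=0$, where $m$ is chosen so that $\ell=\log^{(m+1)}T\in[\ell(\varepsilon),e^{\ell(\varepsilon)})$. Then $m\le\log^*T$. By (A.7), the loss is at most $\frac cD\log T+C$. By Lemma 4(a),

$$\mathbb E[N]\le(1-p_0)(1-\kappa)\log^*T+1.$$

For the lower bound, put $x=\log^*T-\mathbb E_L[N]/(1-\kappa)$ and $f'=f(1-p_0)(1-\kappa)$. By (A.8),

$$\mathcal L(\phi)+f\,\mathbb E[N]\ge\frac cD\log T+f'\log^*T+\big(C^{-1}2^x-f'x\big)-C .$$

The term in parentheses is bounded below over all real $x$.

Without the IC constraints, recommend from period $1$ until $\tau(\log T)$ consumptions have occurred or the horizon ends. This policy has $N=0$, and by (W1) and (W2) its loss is at most $\frac cD\log T+C$. Lemma 2(b) gives the reverse bound. Q.E.D.
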